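# Learning Functions of a Few Halfspaces from Common Peaks

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of learning an intersection of two halfspaces under an arbitrary distribution is not well understood. In dimension $n$, known learners take time $n^{O(\log W)}$ for integer weights of total size $W$, or $2^{O(\sqrt n)}$ for arbitrary weights. In this work, we define the notion of a common peak of several halfspaces and use it to obtain two smaller exponents. We show that, for $W\ge n$, time $n^{O(\sqrt{\log W\log n})}$ suffices. We then show that, on the Boolean cube and with arbitrary weights, $2^{O(n^{1/3}\log^2 n)}$ statistical queries suffice, with the same bound on inverse tolerance. This rules out a statistical query lower bound of $2^{\Omega(\sqrt n)}$, which is known to hold for $\sqrt n$ halfspaces. Both results extend to every Boolean function of a constant number of halfspaces. The second result bounds queries, not running time, and polynomial-time learnability remains open.

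## 1 Introduction

A single halfspace can be learned in polynomial time under any distribution (Blumer et al., 1989). No such algorithm is known for the intersection of two. The problem is open even for **improper** learners, which may output any hypothesis, and even for **statistical query** (SQ) learners with unlimited computation (Kearns, 1998; Bun et al., 2019; Tiegel, 2024).

Two approaches account for the best known bounds. The first writes the target as the sign of a polynomial. On the Boolean cube, with integer weights of total size $W$, it takes time $n^{O(\log W)}$ (Klivans et al., 2004). The second searches for a region on which one of the halfspaces is nearly constant. It takes time $2^{\sqrt n(\log n)^{O(k)}}$ for any function of $k$ halfspaces (Alman et al., 2026), and $2^{O(\sqrt n)}$ for an intersection of two (Lu, 2026). The exponent $\sqrt n$ also appears as a lower bound: intersections of $\sqrt n$ halfspaces have SQ complexity $2^{\Omega(\sqrt n)}$ (Klivans and Sherstov, 2007). For a constant number of halfspaces, this leaves two questions. Until it reaches $\sqrt n$, must the exponent grow linearly with the bit length of the weights? And does the SQ complexity itself reach $2^{\Omega(\sqrt n)}$?

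In this paper, we answer both questions negatively, for every Boolean function of $k=O(1)$ halfspaces. When the halfspaces have $R\ge\log n$ bits of precision, we give a learner (§3) with running time

$$n^{O(R^{1-1/k}\log^{1/k}n)}.$$

For two halfspaces, this improves on both earlier bounds whenever $R=\omega(\log n)$ and $R=o(n/\log^3 n)$. At $R=\sqrt n$, for example, the time falls from $2^{O(\sqrt n)}$ to $2^{\tilde O(n^{1/4})}$. For arbitrary weights on $\{\pm1\}^n$, we give a distribution-free learner (§4) with SQ complexity

$$2^{O(n^{(k-1)/(2k-1)}\log^2 n)}.$$

The power of $n$ is $1/3$ for two halfspaces, and is below $1/2$ for every fixed $k$.

Both proofs start from the fact that multiplying a linear form by a square preserves its sign. We choose the squares, by Diophantine approximation, so that the $k$ resulting polynomials are all nearly maximal at one data point. This produces a polynomial that correlates with the label. To handle arbitrary weights, we use integer determinants to show that, on a suitable subset of the cube, the points where a form is very small can be annihilated exactly.

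## 2 Common Peaks

In this section, we define the structure that both learners rely on.

### 2.1 Preliminaries

Fix $k\ge2$ and let $d=k-1$. Implicit constants depend only on $k$, and we assume that $n$ is sufficiently large in terms of $k$. Logarithms are in base two, and $\ell=\lceil\log n\rceil$.

The **target** is

$$f(x)=G(\operatorname{sgn}a_1(x),\dots,\operatorname{sgn}a_k(x)),$$

where $G:\{\pm1\}^k\to\{\pm1\}$ and the real linear forms $a_i$ are unknown. Affine forms are covered by adding a constant coordinate. We assume that no $a_i$ vanishes at a point under consideration. On the cube, a small perturbation ensures this. We write

$$y(x)=(\log|a_1(x)|,\dots,\log|a_k(x)|),\qquad a^\theta=\prod_i a_i^{\theta_i},$$

so that $\log|a^\theta(x)|=\langle\theta,y(x)\rangle$. Let $\phi_j(x)$ be the vector of all monomials in $x$ of degree at most $j$. For $j\ge2$, it has at most $n^j$ coordinates.

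Examples are drawn from an unknown distribution $\mu$. A learner must output a hypothesis that disagrees with $f$ with probability at most $\varepsilon$. A **PAC learner** receives independent labeled examples and must succeed with probability at least $2/3$. An **SQ learner** instead submits functions $\psi(x,b)\in[-1,1]$ and receives $\mathbb E_\mu\psi(x,f(x))$ up to an additive **tolerance**. Its **SQ complexity** is the larger of its number of queries and its inverse tolerance.

### 2.2 Peaks

**Definition 2.1 (Common peak).** A finite set $S$ has a **common peak of order $h$**, where $h$ is a positive integer, if there are polynomials $m_1,\dots,m_k$ of degree at most $h$ and a point $z\in S$ such that, for every $i$,

$$m_ia_i\ge0\text{ on }S,\qquad |m_i|\le1\text{ on }S,\qquad |m_i(z)|\ge2^{-h\ell}.$$

In words, $m_i$ never contradicts the sign of $a_i$, and all the $m_i$ are nearly maximal at the same point. A common peak of order $h$ is also one of every larger order.

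### 2.3 Certificates

A common peak yields a polynomial that agrees with the label wherever a second polynomial, which bounds it, is not negligible.

**Lemma 2.2.** For every $h$ there is an integer $J=J(h)$, with $h^2\ell\le J=O(h^2\ell)$, such that the following holds for $N=n^J$. If $S$ has a common peak of order $h$, then there are polynomials $Q,U$ of degree at most $J$ with $\max_SU=1$ and

$$|Q|\le U,\qquad fQ\ge\tfrac12U-2N^{-20}\qquad\text{on }S.\tag{1}$$

*Proof.* See App. A.1. ∎

The learners never construct $Q$ or $U$. They only use the fact that these polynomials exist.

## 3 Theoretical Analysis

### 3.1 Problem Formulation

We first consider instances of bounded precision.

**Definition 3.1 (Precision).** An instance has **precision $R$** if every $x$ in the support of $\mu$ lies in $\mathbb Z^n\cap[-2^R,2^R]^n$ and satisfies $1\le|a_i(x)|\le2^R$ for all $i$.

Integer weights of total size $W\ge2$ on the cube give $R=O(\log W)$. Data in the unit ball at distance at least $\gamma$ from each hyperplane give $R=O(\log(n/\gamma))$, after rounding to a grid of mesh $\gamma/\sqrt n$ and rescaling.

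### 3.2 Aligning the Peaks

Consider two points at which $(|a_1|,|a_2|)$ equals $(2^R,1)$ and $(1,2^R)$. The two forms peak at different points. However, $a_1^3$ and $a_1^2a_2$ have the signs of $a_1$ and $a_2$, and both peak at the first point.

In general, we look for short exponent vectors that have different parities but point in almost the same direction. A standard transference argument supplies them near most directions. Let $e_i$ denote the $i$th unit vector.

**Lemma 3.2.** Let $B=k4^d$, let $q\ge2$ be an integer, and let $t$ be uniform in $[2,3]^d$. With probability at least $3/4$, for every $i\le k$ there is an integer vector $\theta^i=s_i\cdot(1,t^i)$ such that

$$\theta^i\equiv e_i\pmod 2,\qquad Bq^d\le s_i\le3Bq^d,\qquad\|t^i-t\|_\infty\le q^{-k}.$$

*Proof.* Let $\Lambda$ be the image of $\mathbb Z\times\mathbb Z^d$ under the map

$$(s,p)\mapsto(s/q^d,\ q(p-st)).$$

This lattice has determinant one. Suppose that it contains a nonzero vector of sup norm at most $1/4$. Then $s\ne0$, and we may assume $1\le s\le q^d/4$. Moreover, every coordinate of $st$ is within $1/(4q)$ of an integer. For fixed $s$, this has probability $(2q)^{-d}$. By a union bound, with probability at least $3/4$ there is no such vector.

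In that event, all successive minima of $\Lambda$ in the sup norm are at least $1/4$. Minkowski's second theorem states that their product is at most the determinant (Cassels, 1959). Hence $\Lambda$ contains $k$ independent vectors of norm at most $4^d$. Rounding coefficients with respect to these vectors to even integers shows that every coset of $2\Lambda$ comes within distance $B$ of every point of $\mathbb R^k$.

Apply this to the coset of the image of $e_i$ and the point $(2B,0,\dots,0)$. We obtain $(s,p)\equiv e_i\pmod2$ with $B\le s/q^d\le3B$ and $\|p-st\|_\infty\le B/q$. Set $s_i=s$ and $t^i=p/s$. ∎

Next, we show that nearby directions usually have a common approximate maximizer. For a finite nonempty set $S$, define the convex function

$$F_S(t)=\max_{x\in S}\langle(1,t),y(x)\rangle.$$

We state the result for a chain of sets, because §4 requires this.

**Theorem 3.3 (Alignment).** Let $S_1\supseteq\dots\supseteq S_{r+1}$ be finite nonempty sets. Suppose that some $y^0\in\mathbb R^k$ and $\Omega>0$ satisfy

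$$0\le F_{S_j}(t)-\langle(1,t),y^0\rangle\le\Omega\qquad\text{for all }j\text{ and all }t\in[1,4]^d.\tag{2}$$

For every integer $q\ge2$, there are an index $j\le r$, a point $z\in S_{j+1}$, and integer vectors $\theta^i\equiv e_i\pmod2$ with entries between $2$ and $O(q^d)$, such that

$$\log\frac{|a^{\theta^i}(x)|}{|a^{\theta^i}(z)|}\le O\!\left(q^d\Big(\frac{\Omega}{q^{2k}}+\frac\Omega r\Big)\right)\qquad\text{for all }x\in S_j\text{ and }i\le k.$$

*Proof.* Write $F_j(t)$ for the middle expression in (2), and let $\eta=dq^{-k}\le1/2$. Define

$$\Gamma(j,t)=2\big(F_j(t)-F_{j+1}(t)\big)+\sum_{c=1}^d\big(F_j(t+\eta e_c)+F_j(t-\eta e_c)-2F_j(t)\big).$$

The first term is nonnegative because the sets are nested. The others are nonnegative by convexity.

Draw $j\in\{1,\dots,r\}$ and $t\in[2,3]^d$ uniformly and independently. The first term telescopes in $j$, so its expectation is at most $2\Omega/r$. For the other terms, fix all but one coordinate. A convex function $F:[1,4]\to[0,\Omega]$ is $2\Omega$-Lipschitz on $[3/2,7/2]$. With $D(u)=F(u+\eta)-F(u)$, we therefore have

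$$\int_2^3\big(D(u)-D(u-\eta)\big)\,du=\int_{3-\eta}^3D-\int_{2-\eta}^2D\le4\Omega\eta^2.$$

Thus $\mathbb E\,\Gamma\le2\Omega/r+4d\Omega\eta^2$. By Markov's inequality, we can fix $(j,t)$ such that $\Gamma=\Gamma(j,t)$ is at most twice this bound and the conclusion of Lemma 3.2 holds.

Let $z\in S_{j+1}$ attain $F_{S_{j+1}}(t)$, and define

$$E(t')=F_{S_j}(t')-\langle(1,t'),y(z)\rangle.$$

This function is convex. It is nonnegative because $z\in S_j$. It differs from $F_j$ by an affine function, and $E(t)=F_j(t)-F_{j+1}(t)$. It follows that, for each $c$,

$$E(t+\eta e_c)+E(t-\eta e_c)\le\Gamma.$$

Each $t^i$ from Lemma 3.2 satisfies $\|t^i-t\|_1\le\eta$, so it lies in the convex hull of the points $t\pm\eta e_c$. Hence $E(t^i)\le\Gamma$. For $x\in S_j$, we conclude that

$$\langle\theta^i,y(x)-y(z)\rangle\le s_iE(t^i)\le3Bq^d\,\Gamma.$$

Finally, $t^i\in[1,4]^d$, so the entries of $\theta^i$ lie in $[s_i,4s_i]$. ∎

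**Corollary 3.4.** For an instance of precision $R\ge\ell$, every nonempty subset $S$ of the support has a common peak of order $O((R/\ell)^{d/(2k)})$.

*Proof.* Apply Theorem 3.3 with all $S_j=S$, $y^0=0$, $\Omega=4kR$, $r=\lceil R\rceil$ and $q=\lceil(R/\ell)^{1/(2k)}\rceil+1$. Let $m_i=a^{\theta^i}/\max_S|a^{\theta^i}|$. This polynomial has degree $O(q^d)$ and the sign of $a_i$, and $|m_i(z)|\ge2^{-O(q^d\ell)}$. ∎

### 3.3 A Learner for Bounded Precision

The certificate (1) is useful if $U$ has a noticeable mean. We ensure this by removing outliers in monomial space.

**Theorem 3.5.** Given $R\ge\ell$, functions of $k$ halfspaces with precision $R$ are PAC learnable, under arbitrary distributions, in time

$$n^{O(R^{1-1/k}\log^{1/k}n)}\cdot\operatorname{poly}(1/\varepsilon).$$

*Proof.* Let $h=\lceil C(R/\ell)^{d/(2k)}\rceil$, where $C\ge1$ is large enough for Corollary 3.4. Let $J=J(h)$, $N=n^J$ and $\phi=\phi_J$. Then $J=O(R^{1-1/k}\ell^{1/k})$. Also $J\ge h^2\ell\ge\sqrt R$, so $RJ\le J^3\le N$.

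We give a learner that runs in time $\operatorname{poly}(N)$ and, with probability at least $2/3$, finds a Boolean hypothesis whose correlation with $f$ is at least $N^{-8}/2$. It works for every distribution on the given support. Boosting turns such a learner into one with error $\varepsilon$ and running time $\operatorname{poly}(N,1/\varepsilon)$ (Schapire, 1990).

**Pruning.** Draw $T=N^{20}$ examples. All sums below count multiplicities. Let $A$ initially be the whole sample, and let $\Sigma=\sum_{x\in A}\phi(x)\phi(x)^\top$, with pseudoinverse $\Sigma^+$. While some $x\in A$ satisfies $\phi(x)^\top\Sigma^+\phi(x)>N^5/T$, remove it and update $\Sigma$.

The product of the nonzero eigenvalues of $\Sigma$ is a positive integer, since it is a coefficient of the characteristic polynomial up to sign. Its natural logarithm is at most $N\ln(TN2^{2RJ})\le3N^2$. A removal that preserves the rank multiplies this product by

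$$1-\phi(x)^\top\Sigma^+\phi(x)\le e^{-N^5/T}.$$

There are at most $N$ nonzero ranks. So there are at most $N+3N^3T/N^5<T$ removals, and $A$ remains nonempty.

With the final $\Sigma$, let

$$\mathcal E=\{x:\ \phi(x)\in\operatorname{range}\Sigma,\ \ \phi(x)^\top\Sigma^+\phi(x)\le N^5/T\}.$$

Let $S\supseteq A$ be the part of the sample in $\mathcal E$. By Cauchy–Schwarz, every polynomial $P$ of degree at most $J$ satisfies

$$P(x)^2\le\frac{N^5}T\sum_{x'\in A}P(x')^2\qquad(x\in\mathcal E).\tag{3}$$

**Correlation.** Take $Q,U$ from Lemma 2.2 for the set $S$. On $S$ we have $0\le U\le1$, and the value $1$ is attained. So (3) gives $\sum_SU\ge\sum_AU^2\ge T/N^5$. By (1),

$$\sum_SfQ\ge T/(3N^5).$$

The learner computes $b=\sum_Sf\phi$, which lies in the range of $\Sigma$, and the polynomial $\widehat P=b^\top\Sigma^+\phi$. Let $\omega=(b^\top\Sigma^+b)^{1/2}$. By Cauchy–Schwarz,

$$\sum_SfQ\le\omega\Big(\sum_AQ^2\Big)^{1/2}\le\omega\sqrt T,$$

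so $\omega\ge\sqrt T/(3N^5)$. Moreover, $\sum_Sf\widehat P=\omega^2$, and $|\widehat P|\le\omega\sqrt{N^5/T}$ on $\mathcal E$. Therefore

$$\psi=\frac{\mathbf 1_{\mathcal E}\,\widehat P}{\omega\sqrt{N^5/T}}$$

takes values in $[-1,1]$, and its empirical correlation with $f$ is $\omega/\sqrt{TN^5}\ge N^{-8}$.

For $u$ uniform in $[-1,1]$, we have $\mathbb E_u\operatorname{sgn}(\psi-u)=\psi$. So some threshold of $\mathbf 1_{\mathcal E}\widehat P$ has at least the same correlation. The learner tries all of the at most $T+1$ thresholds that differ on the sample. Every step can be carried out in exact rational arithmetic in time $\operatorname{poly}(N)$.

**Generalization.** Membership in $\mathcal E$ is decided by two polynomial inequalities of degree at most $2J$. The hypothesis is therefore a Boolean combination of three such inequalities. These combinations form a class of VC dimension $O(N^2)$. By the VC theorem, with probability at least $2/3$, empirical and true correlations differ by $O(\sqrt{N^2/T})=O(N^{-9})$ throughout the class. This is at most $N^{-8}/2$. ∎

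## 4 Query-Based Learning

Arbitrary halfspaces on the cube have precision $O(n\log n)$ (Muroga, 1971). For $k=2$, Theorem 3.5 then gives only $2^{\tilde O(\sqrt n)}$. We now show that every distribution on the cube has a fairly large subset on which all halfspaces behave as if their precision were much smaller.

### 4.1 Regular Sets

**Definition 4.1 (Log-volume).** Let $K\subset\mathbb R^m$ be compact, and suppose that its span $V$ is nonzero and is spanned by integer vectors. The **log-volume** of $K$ is

$$\Phi(K)=\log\max_{v_1,\dots,v_{\dim V}\in K}|\det(v_1,\dots,v_{\dim V})|,$$

where the determinant is computed in a basis of the lattice $V\cap\mathbb Z^m$.

**Lemma 4.2.** The following hold whenever the log-volumes are defined.

1. If $K\subseteq\{\pm1\}^m$, then $0\le\Phi(K)\le\frac m2\log m$.
2. If $K'\subseteq\operatorname{conv}(\pm K)$ and the integer points of $K$ span $\operatorname{span}K$, then $\Phi(K')\le\Phi(K)$.
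3. Let $K'\subseteq K$ have the same span, and let $\alpha,\alpha'>0$. If a linear form $a$ satisfies $|a|\le\alpha'$ on $K'$ and $|a(v)|\ge\alpha$ for some $v\in K$, then $\Phi(K)\ge\Phi(K')+\log\frac{\alpha}{m\alpha'}$.

*Proof.* See App. A.2. ∎

Let $\nu$ be a distribution with full support on $\{\pm1\}^n$, and let $\nu_S$ denote $\nu$ conditioned on $S$.

**Definition 4.3 (Regular set).** Let $\lambda\ge1$ and $J\ge2$ be integers. A nonempty set $S\subseteq\{\pm1\}^n$ is **$(\lambda,J)$-regular** for $\nu$ if the following hold.

- **(R1)** Every nonempty $S'\subseteq S$ satisfies $\Phi(S)-\Phi(S')\le\lambda\log(2/\nu_S(S'))$.
- **(R2)** For $j\in\{8k,J\}$, every polynomial $P$ of degree at most $j$ satisfies
$$\nu_S\Big\{|P|\ge\frac{\max_S|P|}{2n^j}\Big\}\ge n^{-3j}.$$

In words, no heavy subset of $S$ has much smaller volume, and no polynomial is large only on a very light subset.

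**Lemma 4.4.** For all $\nu$, $\lambda$ and $J$, there is a $(\lambda,J)$-regular set $S$ with $\nu(S)\ge2^{-1-n\ell/\lambda}$.

*Proof.* Let $S^*$ minimize $\Phi(S^*)+\lambda\log(1/\nu(S^*))$ over nonempty subsets of the cube. Comparing it with the whole cube, and using Lemma 4.2(1), gives $\nu(S^*)\ge2^{-n\ell/\lambda}$.

Start with $S=S^*$. While (R2) fails for some $j$ and $P$, delete from $S$ the set displayed in (R2). Consider the set $\phi_j(S)\subseteq\{\pm1\}^m$, where $m\le n^j$. By Lemma 4.2(2), no deletion increases its log-volume. By Lemma 4.2(3), each deletion made for degree $j$ either lowers the dimension of its span or lowers its log-volume by at least one.

There are thus at most $m+\frac m2\log m\le n^{2j}$ deletions for degree $j$. Each removes mass less than $n^{-3j}\nu(S^*)$. So the final set satisfies (R2) and $\nu(S)\ge\nu(S^*)/2$. For nonempty $S'\subseteq S$, the minimality of $S^*$ gives

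$$\Phi(S)-\Phi(S')\le\Phi(S^*)-\Phi(S')\le\lambda\log\frac{\nu(S^*)}{\nu(S')}\le\lambda\log\frac2{\nu_S(S')}.\qquad∎$$

### 4.2 Exact Cuts

**Definition 4.5 (Cut).** Let $a$ be a linear form with no zero on $S$. A **cut of $a$ at level $\tau$** is a linear form $p$ such that

$$p=0\ \text{ on }S(\tau):=\{x\in S:|a(x)|\le2^\tau\},\qquad|p-a|\le2^{\tau+2\ell}\ \text{ on }S.$$

In words, a cut sets the small values of $a$ exactly to zero and barely changes the large ones. A cut need not exist, but every missing cut costs volume.

**Lemma 4.6.** Let $S\subseteq\{\pm1\}^n$, let $S(\tau_0)$ be nonempty, and let $\tau_j=\tau_0+3\ell j$. The number of integers $j\ge0$ for which $a$ has no cut at level $\tau_j$ is at most $(\Phi(S)-\Phi(S(\tau_0)))/\ell$.

*Proof.* Let $K=\operatorname{conv}(\pm S)$, $V_j=\operatorname{span}S(\tau_j)$ and

$$K_j=K\cap V_j\cap\{|a|\le2^{\tau_j}\}.$$

The sets $K_j$ increase with $j$. Each contains the integer points $S(\tau_j)$, which span $V_j$. By Lemma 4.2(2),

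$$\Phi(S(\tau_0))\le\Phi(K_0)\le\Phi(K_1)\le\dots\le\Phi(S).$$

For each $j$, consider the following two cases.

- **Case 1:** $|a|\le2^{\tau_j+2\ell}$ on $K\cap V_j$. The set $K$ is the unit ball of a norm on $\operatorname{span}S$. By the Hahn–Banach theorem, there is a linear form $a'$ that equals $a$ on $V_j$ and satisfies $|a'|\le2^{\tau_j+2\ell}$ on $K$. Then $a-a'$ is a cut at level $\tau_j$.
- **Case 2:** Otherwise. Scaling a violating point toward the origin gives $v\in K\cap V_j$ with $|a(v)|=2^{\tau_j+2\ell}$. This point belongs to $K_{j+1}$. By Lemma 4.2(2) and (3),
$$\Phi(K_{j+1})\ge\Phi(K_j\cup\{v\})\ge\Phi(K_j)+2\ell-\log n\ge\Phi(K_j)+\ell.$$

Summing the increments bounds the number of times Case 2 occurs. ∎

We now combine cuts with alignment. Just above its level, a cut may be far smaller than the form it replaces. For this reason we prepare a chain of cuts and let Theorem 3.3 choose among them.

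**Theorem 4.7.** On a $(\lambda,J)$-regular set $S$, any $k$ linear forms without zeros have a common peak of order $O(\lambda^{d/(2k)})$. The bound does not depend on $J$ or on the weights.

*Proof.* Let $z_0\in S$ maximize $\sum_iy_i(x)$, and let $y^0=y(z_0)$. Set

$$\delta=\frac{n^{-24k}}{2k},\qquad r=\lambda,\qquad u=\Big\lceil\frac{\lambda\log(2/\delta)}\ell\Big\rceil,\qquad\rho=3\ell(u+r+2).$$

Then $u=O(\lambda)$ and $\rho=O(\lambda\ell)$. Let $I$ be the set of indices $i$ for which $\nu_S\{y_i\le y_i^0-\rho\}\ge\delta$.

**Choosing cuts.** For $i\in I$, consider the levels $y_i^0-\rho+3\ell j$ with $0\le j<u+r+2$. By (R1) and Lemma 4.6, at most $u$ of them have no cut of $a_i$. So we can choose cuts $p_{i,0},\dots,p_{i,r+1}$ at levels

$$y_i^0-\rho\le\tau_{i,0}<\dots<\tau_{i,r+1}<y_i^0$$

that are spaced at least $3\ell$ apart. For $0\le j\le r+1$, define

$$S_j=\{x\in S:\ y_i(x)>\tau_{i,j}\text{ for all }i\in I\},\qquad g_j=\prod_{i\in I}(p_{i,j}/a_i)^2.$$

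The sets $S_j$ decrease with $j$, and they all contain $z_0$. By Definition 4.5, $|p_{i,j}/a_i-1|$ is at most $2^{2\ell}$ on $S_j$ and at most $1/2$ on $S_{j+1}$. Hence, for $j\le r$,

$$g_j=0\ \text{ on }S\setminus S_j,\qquad0\le g_j\le2^{6k\ell}\ \text{ on }S,\qquad g_j\ge4^{-k}\ \text{ on }S_{j+1}.\tag{4}$$

If all entries of an integer vector $\theta$ are at least two, then $g_ja^\theta$ is a polynomial of degree $\sum_i\theta_i$.

**Bounding the range.** We claim that $S_1\supseteq\dots\supseteq S_{r+1}$ satisfy (2) with $\Omega=O(\rho)$. The lower bound holds because $z_0$ belongs to every $S_j$. By nesting and convexity, it suffices to prove the upper bound for $S_1$ at a vertex $t$ of $[1,4]^d$.

Let $\theta=2(1,t)$ and $P=g_0a^\theta$. This polynomial has degree at most $8k$ and is nonzero at $z_0$. By (R2), the set on which $|P|\ge\max_S|P|/(2n^{8k})$ has $\nu_S$-mass at least $2k\delta$. It therefore contains a point $x$ with $y_i(x)>y_i^0-\rho$ for all $i\notin I$. Since $P(x)\ne0$, this point lies in $S_0$, so the same inequality holds for $i\in I$.

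The choice of $z_0$ gives $\sum_i(y_i(x)-y_i^0)\le0$. Thus $y_i(x)\le y_i^0+k\rho$ for every $i$. Using (4) twice, we obtain

$$\begin{aligned}2F_{S_1}(t)&\le\log\max_S|P|+2k\\&\le\log|P(x)|+O(\ell)\\&\le\langle\theta,y(x)\rangle+O(\ell)\ \le\ \langle\theta,y^0\rangle+O(\rho).\end{aligned}$$

This proves the claim.

**Aligning.** Apply Theorem 3.3 with $q=\lceil\lambda^{1/(2k)}\rceil+1$. Both $\Omega/q^{2k}$ and $\Omega/r$ are $O(\ell)$. We obtain $j$, a point $z\in S_{j+1}$, and vectors $\theta^i$ such that

$$|a^{\theta^i}|\le2^{O(q^d\ell)}|a^{\theta^i}(z)|\quad\text{on }S_j.$$

Let $P_i=g_ja^{\theta^i}$. This polynomial has degree $O(q^d)$ and satisfies $P_ia_i\ge0$. By (4), we have $|P_i|\le2^{O(q^d\ell)}|P_i(z)|$ on all of $S$. So the polynomials $P_i/\max_S|P_i|$ form a common peak of order $O(q^d)$. ∎

### 4.3 A Learner for Arbitrary Weights

The learner cannot compute a regular set for $\mu$, which it does not know. Instead, it maintains a guess $\nu$, as in Feldman (2017). In each round, it finds either a correlation or an error in its guess.

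**Theorem 4.8.** Functions of $k$ arbitrary halfspaces on $\{\pm1\}^n$ are learnable, under arbitrary distributions, with SQ complexity

$$2^{O(n^{(k-1)/(2k-1)}\log^2n)}\cdot\operatorname{poly}(1/\varepsilon).$$

*Proof.* Let $\lambda=\lceil n^{k/(2k-1)}\rceil$, and let $h$ be the order given by Theorem 4.7. Set

$$J=J(h),\qquad N=n^J,\qquad\kappa=2^{-1-n\ell/\lambda}N^{-6}.$$

Then

$$\log(1/\kappa)=O\big(n\ell/\lambda+\lambda^{d/k}\ell^2\big)=O\big(n^{(k-1)/(2k-1)}\ell^2\big).$$

We show how to find $\psi:\{\pm1\}^n\to[-1,1]$ with $\mathbb E_\mu f\psi\ge\kappa$, using $\operatorname{poly}(1/\kappa)$ queries of tolerance $\kappa$. Lemma A.1 then completes the proof.

Start with $\nu$ uniform. In each round, choose a $(\lambda,J)$-regular set $S$ for $\nu$ as in Lemma 4.4, so that $\kappa\le\nu(S)N^{-6}$. Choose $x_1,\dots,x_M\in S$ whose images under $\phi_J$ form a basis of $\operatorname{span}\phi_J(S)$ with maximum absolute determinant. Here $M\le N$. By Cramer's rule, there are functions $\psi_1,\dots,\psi_M$, bounded by one in absolute value and zero outside $S$, such that

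$$\mathbf 1_SP=\sum_{i=1}^MP(x_i)\,\psi_i\qquad\text{whenever }\deg P\le J.\tag{5}$$

Query $\mathbb E_\mu\psi_i$ and $\mathbb E_\mu f\psi_i$ for every $i$, and consider the following two cases.

- **Case 1:** Some estimate of $\mathbb E_\mu\psi_i$ differs from $\mathbb E_\nu\psi_i$ by more than $2\kappa$. Then we know a function $\psi=\pm\psi_i$ with $\mathbb E_\mu\psi-\mathbb E_\nu\psi>\kappa$. Replace $\nu$ by the distribution proportional to $\nu e^{\kappa\psi}$, and begin a new round. By Hoeffding's lemma, $\mathrm{KL}(\mu\|\nu)$ changes by
$$-\kappa\,\mathbb E_\mu\psi+\ln\mathbb E_\nu e^{\kappa\psi}\le-\kappa^2/2.$$
The divergence starts at no more than $n\ln2$, so this case occurs at most $2n/\kappa^2$ times.

- **Case 2:** Otherwise, $|\mathbb E_\mu\psi_i-\mathbb E_\nu\psi_i|\le3\kappa$ for all $i$. Take $Q,U$ from Theorem 4.7 and Lemma 2.2. By (R2), $\mathbb E_\nu\mathbf 1_SU\ge\nu(S)N^{-4}/2$. Applying (5) to $U$ and to the constant $1$ gives
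$$\mathbb E_\mu\mathbf 1_SU\ge\nu(S)\big(\tfrac12N^{-4}-3N^{-5}\big),\qquad\mu(S)\le2\nu(S).$$
By (1), $\mathbb E_\mu f\mathbf 1_SQ\ge\nu(S)N^{-4}/5$. Applying (5) to $Q$, we find an index $i$ with
$$|\mathbb E_\mu f\psi_i|\ge\nu(S)N^{-5}/5\ge3\kappa.$$
The learner returns the function $\pm\psi_i$ with the largest estimated correlation. Its true correlation is at least $\kappa$. ∎

## 5 Related Work

Algorithms for intersections of halfspaces divide mainly into polynomial methods and geometric methods. Polynomial methods combine the rational approximation of Newman (1964) with the construction of Beigel et al. (1995). For constant $k$, they give time $n^{O(\log W)}$ (Klivans et al., 2004) and, with margin $\gamma$, time $\operatorname{poly}(n)(1/\gamma)^{O(\log(1/\gamma))}$ (Klivans and Servedio, 2008). However, two halfspaces can require sign-representing degree $\Omega(n)$ (Sherstov, 2013) and exponentially many features in any linear embedding (Bun and Juvekar, 2026). Our polynomials avoid these bounds because they depend on the distribution and only correlate with the target. Geometric methods restrict the data to regions cut out by random hyperplanes. Alman et al. (2026) and Lu (2026) do so after applying the transform of Forster (2002). Patel and Vempala (2026) learn intersections with a margin in time $\operatorname{poly}(k,1/\varepsilon,1/\gamma)\exp(O(\sqrt{n\log(1/\gamma)\log k}))$. Polynomial time is known for two halfspaces with a margin under factorizable distributions (Diakonikolas et al., 2025).

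Known superpolynomial lower bounds for improper PAC or general SQ learning require a growing number of halfspaces. Besides the bound of Klivans and Sherstov (2007), Tiegel (2024) proves an SQ lower bound of $n^{\Omega(k)}$. Bun et al. (2019) ask for a superpolynomial SQ lower bound for two majorities. Theorem 4.8 limits how large such a bound can be, even for arbitrary weights.

Several of our tools are established ones. Lemma 2.2 uses Newman's product. Outlier removal by a determinant potential follows Blum et al. (1998) and Dunagan and Vempala (2004). The basis in (5) is a barycentric spanner (Awerbuch and Kleinberg, 2008). Trading curvature against the height of lattice directions goes back to Jarník (1926). Deducing exact vanishing from small integer determinants is the idea behind the determinant method of Bombieri and Pila (1989). To our knowledge, Theorems 3.3 and 4.7, Lemma 4.6, and the two learning bounds are new.

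## 6 Conclusion

We have defined a common peak as a point at which sign-preserving polynomials for several halfspaces are all nearly maximal. We show that such a point exists at a degree far below the bit length of the weights. On a regular subset of the cube, the degree does not depend on the weights at all. For two halfspaces, this gives running time $n^{O(\sqrt{\log W\log n})}$ and SQ complexity $2^{\tilde O(n^{1/3})}$.

## Limitations

Our results do not decide whether two halfspaces are learnable in polynomial time, and we prove no matching lower bounds. Theorem 3.5 does not improve on earlier running times for polynomial weights or for unrestricted weights. Theorem 4.8 counts only queries and tolerance. Its learner stores a distribution on the whole cube, and we know no efficient way to find a set satisfying (R1). Its proof also relies on the inputs being small integers. Finally, we treat $k$ as a constant throughout.

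## References

- J. Alman, S. Patel, and R. Servedio. 2026. Learning functions of halfspaces. arXiv:2603.08700.
- J. Aslam and S. Decatur. 1998. General bounds on statistical query learning and PAC learning with noise via hypothesis boosting. *Information and Computation*.
- B. Awerbuch and R. Kleinberg. 2008. Online linear optimization and adaptive routing. *JCSS*.
- R. Beigel, N. Reingold, and D. Spielman. 1995. PP is closed under intersection. *JCSS*.
- A. Blum, A. Frieze, R. Kannan, and S. Vempala. 1998. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. 1989. Learnability and the Vapnik–Chervonenkis dimension. *JACM*.
- E. Bombieri and J. Pila. 1989. The number of integral points on arcs and ovals. *Duke Mathematical Journal*.
- M. Bun and M. Juvekar. 2026. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634.
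- M. Bun, N. Mande, and J. Thaler. 2019. Sign-rank can increase under intersection. arXiv:1903.00544.
- J. W. S. Cassels. 1959. *An Introduction to the Geometry of Numbers*. Springer.
- I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. 2025. Learning intersections of two margin halfspaces under factorizable distributions. *COLT*.
- J. Dunagan and S. Vempala. 2004. Optimal outlier removal in high-dimensional spaces. *JCSS*.
- V. Feldman. 2012. A complete characterization of statistical query learning with applications to evolvability. *JCSS*.
- V. Feldman. 2017. A general characterization of the statistical query complexity. *COLT*.
- J. Forster. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*.
- V. Jarník. 1926. Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift*.
- M. Kearns. 1998. Efficient noise-tolerant learning from statistical queries. *JACM*.
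- A. Klivans, R. O'Donnell, and R. Servedio. 2004. Learning intersections and thresholds of halfspaces. *JCSS*.
- A. Klivans and R. Servedio. 2008. Learning intersections of halfspaces with a margin. *JCSS*.
- A. Klivans and A. Sherstov. 2007. Unconditional lower bounds for learning intersections of halfspaces. *Machine Learning*.
- S. Lu. 2026. Learning intersections of two halfspaces. arXiv:2612.19653.
- S. Muroga. 1971. *Threshold Logic and Its Applications*. Wiley.
- D. J. Newman. 1964. Rational approximation to $|x|$. *Michigan Mathematical Journal*.
- S. Patel and S. Vempala. 2026. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.
- R. Schapire. 1990. The strength of weak learnability. *Machine Learning*.
- A. Sherstov. 2013. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*.
- S. Tiegel. 2024. Improved hardness results for learning intersections of halfspaces. *COLT*. arXiv:2402.15995.

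## A Appendix

### A.1 From a Common Peak to a Certificate

*Proof of Lemma 2.2.* Set $L=80h\ell$, $D=k(4kL+1)$ and $J=4kDh$. Then $h^2\ell\le J=O(h^2\ell)$ and $2^{-kLD}=2^{-20\ell J}\le N^{-20}$. Define the polynomial of degree $2D$

$$\pi(t)=t^D\prod_{j=0}^{4kL}(t+2^{-j})^k.$$

It has three properties.

1. For $|t|\le1$, we have $|\pi(t)|\le2^D|t|^D$.
2. For $0\le t\le1$, we have $\pi(t)\ge t^{2D}$.
3. For $2^{-4kL}\le t\le1$, we have $|\pi(-t)|\le3^{-k}\pi(t)$.

To see the third, note that every ratio $|t-2^{-j}|/(t+2^{-j})$ is at most one. The ratio with $2^{-j}\le t\le2^{1-j}$ is at most $1/3$.

For $\sigma\in\{\pm1\}^k$, let

$$P_\sigma=\prod_{i=1}^k\pi(\sigma_im_i)^2,\qquad U_0=\sum_\sigma P_\sigma,\qquad Q_0=\sum_\sigma G(\sigma)P_\sigma.$$

These polynomials have degree at most $J$, and $|Q_0|\le U_0$. Since $|m_i(z)|\ge2^{-L}$, property 2 gives $U_0(z)\ge2^{-4kLD}$. Obtain $U$ and $Q$ by dividing $U_0$ and $Q_0$ by $\max_SU_0$. For $x\in S$, consider the following two cases.

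- **Case 1:** $|m_i(x)|\ge2^{-4kL}$ for all $i$. Then $m_i(x)$ and $a_i(x)$ have the same sign $\sigma_i^*$, so $f(x)=G(\sigma^*)$. By property 3,
$$\sum_{\sigma\ne\sigma^*}P_\sigma(x)\le(2/9)^kP_{\sigma^*}(x)\le\tfrac13P_{\sigma^*}(x).$$
Hence $f(x)Q(x)\ge U(x)/2$.

- **Case 2:** $|m_i(x)|<2^{-4kL}$ for some $i$. By property 1,
$$U_0(x)\le2^{k+2kD-8kLD}\le2^{-5kLD}.$$
Hence $U(x)\le2^{-kLD}\le N^{-20}$, and $f(x)Q(x)\ge-U(x)\ge U(x)/2-2N^{-20}$. ∎

### A.2 Properties of the Log-Volume

*Proof of Lemma 4.2.* For (1), a nonzero determinant of lattice vectors is at least one in absolute value. The covolume of $V\cap\mathbb Z^m$ is the square root of a positive integer Gram determinant, so it is at least one. Thus the determinant is at most the Euclidean volume spanned by the vectors. By Hadamard's inequality, this is at most $m^{m/2}$.

For (2), multilinearity gives $\Phi(\operatorname{conv}(\pm K))=\Phi(K)$. Let $V'\subseteq V$ be the spans of $K'$ and $K$. A basis of $V'\cap\mathbb Z^m$ extends to a basis of $V\cap\mathbb Z^m$, because the quotient is torsion-free. Take a maximizing tuple for $K'$, and complete it to a basis of $V$ using integer points of $K$. The resulting matrix is block triangular. Its determinant is $2^{\Phi(K')}$ times a nonzero integer.

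For (3), expand $v=\sum_ic_iv_i$ in a maximizing tuple for $K'$. Since $\alpha\le\alpha'\sum_i|c_i|$, some $|c_i|$ is at least $\alpha/(m\alpha')$. Replacing $v_i$ by $v$ multiplies the determinant by $c_i$. ∎

### A.3 Boosting with Statistical Queries

The following lemma is standard (Aslam and Decatur, 1998; Feldman, 2012). We include a proof for completeness.

**Lemma A.1.** Suppose that, under every distribution, $\operatorname{poly}(1/\kappa)$ queries of tolerance $\kappa$ suffice to find a function $\psi$ with $|\psi|\le1$ and $\mathbb Ef\psi\ge\kappa$. Then $f$ is learnable with SQ complexity $\operatorname{poly}(1/\kappa,1/\varepsilon)$.

*Proof.* Maintain a function $H$ with values in $[-1,1]$, initially zero. Estimate $Z=\mathbb E_\mu|f-H|$ to within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, output $\operatorname{sgn}H$, whose error is at most $Z\le\varepsilon$.

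Otherwise, $Z\ge\varepsilon/2$. Run the assumed procedure under $\mu'=\mu|f-H|/Z$. An expectation under $\mu'$ is a ratio of two expectations under $\mu$, so each query can be simulated with tolerance $\Omega(\varepsilon\kappa)$. Since $f-H=f|f-H|$, the returned function satisfies

$$\mathbb E_\mu(f-H)\psi\ge\eta:=\varepsilon\kappa/2.$$

Replace $H$ by $H+\eta\psi$, clipped to $[-1,1]$. This lowers $\mathbb E_\mu(f-H)^2$ by at least $2\eta^2-\eta^2=\eta^2$. That quantity starts at one, so there are at most $\eta^{-2}$ updates. ∎
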